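# Minimal heat of a subsystem with hidden variables: exact results for finite-state and Gaussian processes without bipartite structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second laws of information thermodynamics bound the heat released by a subsystem $X$ in terms of its exchanges with a partner $Y$. We determine the least mean heat of any device, with any number of hidden variables, that reproduces a given joint law of $X$ and $Y$. For externally driven finite-state devices and an arbitrary law over finitely many rounds, it is the value of a convex program over the responses of the device to all the inputs it might receive. For stationary Markov chains this reduces to a single-time-step formula. The difference between the forward and backward transfer entropies is the best bound obtainable from a device-independent integral fluctuation relation. It is exact for bipartite chains, but for almost every chain the minimal heat is strictly larger. The minimal heat is not a function of the Shannon entropies of the observed variables, and for finite-state transducers its rate cannot be computed to within any constant factor. The situation is different for stationary Gaussian diffusions with a nonsingular rational spectrum, including non-Markovian ones with correlated noises. There the infimum over Langevin devices with additive noise, volume-preserving reversible drift and finite entropy equals the difference of the two transfer entropy rates.

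## I. Introduction

A cell that senses its surroundings and acts on them pays for this activity with free energy. An experiment usually follows only two or three of the many variables involved. Their joint dynamics has memory, and their fluctuations are correlated. One would like to know what the recorded behavior must cost, whatever machinery lies behind it.

Information thermodynamics [1] answers with lower bounds, expressed through learning rates [2] or transfer entropies [3]. Ito [4] sharpened the latter by subtracting a backward transfer entropy (TE). Chétrite, Rosinberg, Sagawa and Tarjus [5] showed that the difference $\mathcal T_{Y\to X}-\mathcal T^\dagger_{Y\to X}$ still bounds the entropy production of $X$ for Markov diffusions with correlated additive noises, which lack the usual bipartite structure. They left hidden variables and fluctuation relations for future work. Such inequalities also leave open whether any device comes close to them.

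The exact cost is known in more restricted situations. These include a prescribed update rule for the full internal state [6,7], and the generation or consumption of a pattern on a tape [8,9]. Thompson *et al.* [10] treat a tape model with independent inputs and a memory that is a function of the observed past. Other work optimizes over behaviors [11], or studies the cheapest autonomous realization of a process without input [12].

Here we fix the observed behavior and minimize over its realizations. Except in item 5 below, alphabets are finite, time is discrete, and devices are classical, finite-state and externally driven. Our results are the following.

1) For every law over finitely many rounds, the minimal heat is the value of a convex program over *response trees*. If the environment is Markovian, it is obtained from the bound of [4,5] by replacing $X$ with its response tree in the backward TE (Theorem 1).

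2) The forward-minus-backward TE is exactly the best bound that follows from an integral fluctuation relation valid for all devices (Theorem 2).

3) For stationary Markov chains we obtain single-time-step formulas. For positive transition matrices we characterize the chains for which the TE bound is exact. They include the bipartite chains and form a set of measure zero (Theorems 3 and 4).

4) Two chains with identical Shannon entropies can have minimal heats in an arbitrarily large ratio. For finite-state transducers with independent inputs, no algorithm approximates the minimal heat rate within a constant factor (Theorem 5).

5) For stationary Gaussian diffusions with a nonsingular rational spectrum, the minimal heat rate over the Langevin devices of Sec. VI equals $\mathcal T_{Y\to X}-\mathcal T^\dagger_{Y\to X}$ (Theorem 6).

| Observed process | Minimal heat | Equal to the TE bound? |
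|---|---|---|
| Finite alphabets, $n$ rounds | Eq. (6) | Not in general |
| Same, Markovian environment | Eq. (7) | Not in general |
| Stationary Markov chain | Eq. (10) | Yes if bipartite, generically no |
| Gaussian diffusion of Sec. VI | Eq. (15) | Yes |

*Table I. Summary of the results.*

Several ingredients come from elsewhere. Response functions are standard in causal inference [13], and sampling outputs in advance was used for pattern generation in [9]. Minimizing an information over couplings of responses appears in the communication cost of channels [14] and as "union information" [15]. The freedom to choose the backward experiment in a fluctuation relation was stressed in [16].

Section II describes the setup. Section III treats general finite-state processes and Sec. IV Markov chains. Section V gives the two impossibility results, and Sec. VI treats Gaussian diffusions. A summary follows in Sec. VII, and the longer proofs are in the Appendices.

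## II. Setup and reminder of known bounds

### A. Setup

The observed process is $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, with values in a finite set $\mathcal X\times\mathcal Y$. Heat is measured in units of $k_BT$ and is positive when released.

In round $t$, the environment first draws $Y_t$ from a kernel $R_t(\cdot|Z_{<t})$, using its own randomness. The device has a state $A_t$ in a finite set of arbitrary size. While $Y_t$ is held fixed, it moves from $A_{t-1}$ to $A_t$ and releases heat $Q_t$, according to a kernel $K_t(a',dq|a,y)$. It then displays $X_t=g_t(A_t)$, which is all that the environment sees.

The initial state $A_0$ is fixed. A last round $n+1$, with constant input $Y_{n+1}$, returns the device to that state. The total heat is $Q=\sum_{t=1}^{n+1}Q_t$.

The only physical constraint is microscopic reversibility:

$$
\widetilde K_t(a|a',y)\equiv\int e^{-q}K_t(a',dq|a,y),\qquad \sum_a\widetilde K_t(a|a',y)\le1. \tag{1}
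$$

It holds under local detailed balance, $\widetilde K_t$ being a transition probability of the reversed protocol [17]. Conversely, for any positive stochastic kernel $\widetilde K_t$, the choice $Q_t=\ln(K_t/\widetilde K_t)$ satisfies (1) and is approached by quasi-static protocols with auxiliary states [8,18]. We take (1) as the definition of a device.

Given a law $P$ of $(Z_1,\dots,Z_n)$, we put $R_t=P(Y_t|Z_{<t})$. A device *realizes* $P$ if the closed loop has this law. A device that records the whole history can always do so. The quantity of interest is

$$
Q_{\min}(P)=\inf\{\langle Q\rangle:\text{the device realizes }P\}.
$$

### B. Information measures

The cumulated forward and backward TEs are

$$
\begin{aligned}
T_{Y\to X}&=\sum_t I(X_t:Y_{\le t}|X_{<t}), & T_{X\to Y}&=\sum_t I(Y_t:X_{<t}|Y_{<t}),\\
T^\dagger_{Y\to X}&=\sum_t I(X_t:Y_{>t}|X_{>t}), & T^\dagger_{X\to Y}&=\sum_t I(Y_t:X_{\ge t}|Y_{>t}).
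\end{aligned}
$$

By the chain rule, each row adds up to the mutual information between the two trajectories. The combination that appears in [4,5] is therefore

$$
\Theta\equiv T_{Y\to X}-T^\dagger_{Y\to X}=T^\dagger_{X\to Y}-T_{X\to Y}
=\sum_{t=1}^n\big[H(Y_t|Z_{<t})-H(Y_t|X_t,Z_{>t})\big]. \tag{2}
$$

### C. Heat of a given device

If the transition probabilities of the device are fixed, the infimum of $\langle Q\rangle$ is its cumulated learning rate [6,7]:

$$
L=\sum_{t=1}^n\big[H(Y_t|A_{t-1})-H(Y_t|A_t)\big]. \tag{3}
$$

Indeed, Jensen's inequality gives $\langle Q_t\rangle\ge\langle\ln(K_t/\widetilde K_t)\rangle$, with equality for the choice described above. By Gibbs' inequality, the infimum of this expression over $\widetilde K_t$ is

$$
H(A_{t-1}|A_t,Y_t)-H(A_t|A_{t-1},Y_t)=H(A_{t-1},Y_t)-H(A_t,Y_t).
$$

Summing over $t\le n+1$ gives (3), because the terms $H(A_{t-1})-H(A_t)$ cancel. Hence

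$$
Q_{\min}(P)=\inf\{L:\text{the device realizes }P\}. \tag{4}
$$

As it stands, this is a nonconvex problem over state spaces of unbounded size.

## III. Minimal heat for general finite-state processes

### A. Response trees

A *response tree* assigns two labels to each input word of length at most $n$. One is an output in $\mathcal X$. The other is a *forecast*, that is, a probability vector on $\mathcal Y$.

Draw a tree $\Phi_0$ from a finitely supported law $\mu$, independently of the environment. Let $\Phi_t$ be its subtree rooted at the word $Y_1\cdots Y_t$, and let $(X_t,\Pi_t)$ be the labels of that root. Thus $\Phi_t$ lists what would be displayed for every possible continuation of the input.

We write $\mu\to P$ if the resulting process $Z$ has law $P$, and define

$$
J(\mu)=\sum_{t=1}^n\Big[\big\langle-\ln\Pi_{t-1}(Y_t)\big\rangle-H(Y_t|\Phi_t)\Big]. \tag{5}
$$

**Theorem 1.** *For every law $P$ on $(\mathcal X\times\mathcal Y)^n$,*

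$$
Q_{\min}(P)=\inf_{\mu\to P}J(\mu). \tag{6}
$$

*The constraint is linear and $J$ is convex. For each integer $k\ge1$, restricting the forecasts to an explicit finite set gives a finite-dimensional convex program whose value lies between $Q_{\min}$ and $Q_{\min}+n|\mathcal Y|/k$.*

*If $R_t$ depends only on $Z_{t-1}$, the forecasts can be omitted, and*

$$
Q_{\min}(P)=\min_{\mu\to P}T^\dagger_{\Phi\to Y}-T_{X\to Y}. \tag{7}
$$

*Proof.* The device that draws $\Phi_0$ in round 1 and keeps $A_t=\Phi_t$ realizes $P$. It has $L\le J(\mu)$ by Gibbs' inequality.

Conversely, take any device realizing $P$. Write its updates as $A_t=\omega_t(A_{t-1},Y_t)$, with independent random maps $\omega_t$. These maps assign a state $a(w)$ to every input word $w$. If $w$ has length $t$, label it with the output $g_t(a(w))$ and the forecast $\Pr(Y_{t+1}=\cdot\,|A_t=a(w))$, chosen arbitrarily where undefined.

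The law $\mu$ of this tree satisfies $\mu\to P$, and $\langle-\ln\Pi_{t-1}(Y_t)\rangle=H(Y_t|A_{t-1})$. The subtree $\Phi_t$ is a function of $A_t$ and $\omega_{>t}$, and $\omega_{>t}$ is independent of $(A_t,Y_t,Y_{t+1})$. Hence $H(Y_t|\Phi_t)\ge H(Y_t|A_t)$ and $J(\mu)\le L$. This proves (6).

Put $R(z)=\prod_tR_t(y_t|z_{<t})$. The probability of a tree $\phi$ and an input word $y$ is $\mu(\phi)R(z)$, where $z$ is the history they determine. This is linear in $\mu$. Since conditional entropy is concave, $J$ is convex.

Now replace each forecast $\pi$ by the probability vector $\hat\pi$ proportional to $\lfloor k\pi(y)\rfloor+1$. There are finitely many such vectors, and $\hat\pi\ge\pi/(1+|\mathcal Y|/k)$. The rounded subtree is a function of the original one, so $H(Y_t|\Phi_t)$ does not decrease. Thus $J$ increases by at most $n|\mathcal Y|/k$.

Finally, suppose that $R_t$ depends only on $Z_{t-1}$. Then

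$$
H(Y_{t+1}|A_t)-H(Y_t|A_t)=H(Y_{t+1}|Z_t)-H(Y_t|A_t,Y_{t+1}),
$$

so that

$$
L=\sum_{t=1}^n\big[H(Y_t|Z_{<t})-H(Y_t|A_t,Y_{t+1})\big]. \tag{8}
$$

For the tree without forecasts, the independence noted above and the Markov property give

$$
H(Y_t|A_t,Y_{t+1})\le H(Y_t|\Phi_t,Y_{t+1})=H(Y_t|\Phi_{\ge t},Y_{>t}).
$$

Equality holds when $A_t=\Phi_t$. Since $\sum_tH(Y_t|Y_{<t})=\sum_tH(Y_t|Y_{>t})$, Eq. (7) follows. ∎

Equations (2) and (7) differ in one place. The TE bound charges for the information about an input that shows up in later outputs. The device must also pay for information that would have shown up had the later inputs been different.

### B. Second laws and fluctuation relations

Second laws are commonly derived from fluctuation relations through Jensen's inequality. Theorem 1 lets us measure what this route loses.

Fix the environment $R$, and let $f(Z)\in[-\infty,\infty)$ be a function of the observed history. Call $f$ a *second law* if $\langle Q\rangle\ge\langle f\rangle$ for every device coupled to $R$. Call it a *fluctuation relation* if $\langle e^{f-Q}\rangle\le1$ for every such device.

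**Theorem 2.** *Let $P$ be any law that a device can produce with $R$.*

*(a) The supremum of $\langle f\rangle_P$ over second laws is $Q_{\min}(P)$.*

*(b) The maximum of $\langle f\rangle_P$ over fluctuation relations is $\Theta(P)$.*

The proof is in Appendix A. In particular, $Q_{\min}\ge\Theta$ holds with arbitrary hidden variables. Whenever this inequality is strict, there is a second law that is stronger at $P$ than every device-independent fluctuation relation. That second law holds for all devices, so the excess persists when $P$ is reproduced only up to a sufficiently small error.

## IV. Markov chains without bipartite structure

### A. Single-time-step formulas

Let $Z$ be a stationary Markov chain, with consecutive states $Z_0,Z_1$, and let $P_n$ be the law of $n$ successive states. The discrete-time versions of the two learning rates of [5] are

$$
l_X^+=I(X_1:Y_0)-I(X_0:Y_0),\qquad l_X^-=I(X_1:Y_1)-I(X_0:Y_1).
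$$

Equation (2) gives $\Theta(P_n)=I(X_0:Y_0)+(n-1)\theta$, where

$$
\theta=H(Y_1|Z_0)-H(Y_0|X_0,Z_1)=l_X^-+I(Y_0:X_1|X_0,Y_1). \tag{9}
$$

A *response table* is a random map $\tau:\mathcal Y\to\mathcal X$ that is independent of $Y_1$ given $Z_0$ and satisfies $X_1=\tau(Y_1)$. Choosing one amounts to choosing, for each $z_0$, a coupling of the distributions $P(X_1|z_0,y_1)$ over the possible values of $y_1$.

**Theorem 3.** *For a stationary finite-state Markov chain, $Q_{\min}(P_n)=I(X_0:Y_0)+(n-1)q$, where*

$$
q=l_X^-+\min_\tau I(Y_0:\tau|X_0,Y_1)=\theta+\Delta,\qquad
\Delta\equiv\min_\tau I(Y_0:\tau|X_0,Z_1). \tag{10}
$$

*Suppose instead that $X$ moves first in each transition, so that the process to be realized is $(X_{t+1},Y_t)$. Then the minimal heat per round tends to*

$$
q'=l_X^+-\sup_U\big[I(U:Y_1|X_1)-I(U:Y_0|X_1)\big], \tag{11}
$$

*where $U$ ranges over finite-valued variables independent of $Y_1$ given $(Z_0,X_1)$.*

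*Proof.* By (2) and (8),

$$
L-\Theta=\sum_{t=1}^n\big[H(Y_t|X_t,Z_{>t})-H(Y_t|A_t,Y_{t+1})\big].
$$

The term $t=n$ is nonnegative. For $t<n$, the map $\tau_t(y)=g_{t+1}(\omega_{t+1}(A_t,y))$ is a response table. Data processing and the Markov property bound the term below by

$$
H(Y_t|X_t,Z_{t+1})-H(Y_t|X_t,\tau_t,Y_{t+1})=I(Y_t:\tau_t|X_t,Z_{t+1})\ge\Delta.
$$

For equality, take $A_t=(X_t,\tau_t)$ for $t<n$ and $A_n=X_n$. In each round the device applies its table to the new input. It then draws a fresh table from the optimal law given $Z_t$. The two forms of (10) agree by the chain rule and (9).

In the second case, $A_t$ displays $X_{t+1}$. Up to bounded end terms,

$$
L=\sum_{t=2}^{n-1}\big[H(Y_{t+1}|A_t)-H(Y_t|A_t)\big].
$$

For $t\ge2$ the environment draws $Y_{t+1}$ from $(Z_t,X_{t+1})$, so $U=A_t$ is admissible in (11) and each summand is at least $q'$. Conversely, take $A_t=(X_{t+1},U_t)$, with $X_{t+1}$ drawn from $P(\cdot|Z_t)$ and $U_t$ drawn afresh from $(Z_t,X_{t+1})$. The summands then come arbitrarily close to $q'$. ∎

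The two learning rates of [5] thus correspond to the two orders in which a simultaneous transition can be carried out. From here on we keep the order of Sec. II.

### B. When the transfer entropy bound is exact

For each $x$ and $y'$, consider the channel from the old input to the new output,

$$
W_{x,y'}(x'|y)=P(X_1=x'\,|\,X_0=x,Y_0=y,Y_1=y').
$$

Two channels are *equivalent* in the sense of Blackwell [19] if each is obtained from the other by randomly processing its output.

**Theorem 4.** *Assume that all transition probabilities are positive. Then $q=\theta$ if and only if, for each $x$, the channels $W_{x,y'}$, $y'\in\mathcal Y$, are all equivalent. If $|\mathcal X|,|\mathcal Y|\ge2$, then $q>\theta$ for Lebesgue-almost every transition matrix.*

*Proof.* Condition throughout on $X_0=x$ and $Y_1=y'$. Then $Y_0$ has full support, and the channel from $Y_0$ to $\tau$ does not depend on $y'$.

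Suppose $\Delta=0$. An optimal $\tau$ is independent of $Y_0$ given $\tau(y')$. Hence $\tau$, and with it any $\tau(y'')$, can be generated from $\tau(y')$ without knowing $Y_0$. So $W_{x,y''}$ is a processed version of $W_{x,y'}$ for every pair $y',y''$.

Conversely, suppose the channels are equivalent, and fix $y^0\in\mathcal Y$. Draw $S$ from $W_{x,y^0}(\cdot|Y_0)$ and generate all the entries of $\tau$ by processing $S$. Then

$$
I(Y_0:\tau)\le I(Y_0:S)\le I(Y_0:\tau(y')).
$$

The second inequality holds because $W_{x,y^0}$ is also a processed version of $W_{x,y'}$. Thus $I(Y_0:\tau|\tau(y'))=0$ and $\Delta=0$.

Equivalence forces the total variation distance between $W_{x,y'}(\cdot|y_1)$ and $W_{x,y'}(\cdot|y_2)$ to be independent of $y'$. Under normalized Lebesgue measure, these distributions are independent uniform points of a simplex. For $y_1\ne y_2$ the distances are then independent and have no atoms, so they differ almost surely. ∎

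For a bipartite chain, $X_1$ and $Y_1$ are independent given $Z_0$, so $W_{x,y'}$ does not depend on $y'$. A constant table gives $\Delta=0$, even without positivity. Among Markov chains, the excess heat therefore requires correlated transitions.

### C. A solvable example

Let the inputs $Y_t=(B_t,j_t)$ be independent and uniform on $\{0,1\}^m\times\{1,\dots,m\}$. Let $X_t$ be bit number $j_t$ of $B_{t-1}$, flipped with probability $\delta<1/2$. Write $h$ for the binary entropy. Then $l_X^-=0$ and

$$
\theta=\ln2-h(\delta),\qquad q=m\,[\ln2-h(\delta)].
$$

Indeed, $X_0$, $Y_0$ and $Y_1$ are independent, and every table contains a noisy copy of each bit of $B_0$. Since the bits are independent,

$$
I(Y_0:\tau|X_0,Y_1)\ge\sum_jI(B_0^j:\tau)\ge m[\ln2-h(\delta)].
$$

Flipping the bits independently gives equality.

A device whose state is a function of the observed past must retain $B_t$ exactly, and so pays at least $m\ln2$ per round. The optimum can thus be far above the TE bound and far below the cost of every such device.

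## V. Limits on formulas for the minimal heat

One might hope to close the gap with a further information measure, or with some other computable expression for the rate. The next theorem rules out both in general. A *transducer* is a device with a fixed finite state space, a fixed initial state and time-independent transition probabilities.

**Theorem 5.** *(a) For every $m$, there are two stationary Markov chains for which every finite collection of the variables $X_t,Y_t$ has the same joint entropy, but for which $q=\ln2$ and $q=(m+1)\ln2$, respectively.*

*(b) Fix $\kappa\ge1$. No algorithm, given a transducer and an i.i.d. input law with rational probabilities, estimates $\bar q=\limsup_nQ_{\min}(P_n)/n$ to within a factor $\kappa$.*

*Proof of (a).* Let the inputs $Y_t=(B_t,C_t,b_t,c_t)$ be independent and uniform on $\mathbb F_2^m\times\mathbb F_2^m\times\mathbb F_2\times\mathbb F_2$. For $\lambda\in\{0,1\}$, put

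$$
X_t=b_{t-1}+c_t+\lambda\,B_{t-1}\cdot C_t.
$$

If a collection contains both $Y_{t-1}$ and $Y_t$, they determine $X_t$. Otherwise one of $b_{t-1},c_t$ enters no other member, and $X_t$ is a uniform bit independent of the rest. The entropies therefore do not depend on $\lambda$.

In both chains $X_0,Y_0,Y_1$ are independent, so $l_X^-=0$. The response table is forced, and is in one-to-one correspondence with $(b_0,\lambda B_0)$. Equation (10) gives $q=(1+\lambda m)\ln2$. ∎

Part (b) is proved in Appendix A.

## VI. Stationary Gaussian diffusions with correlated noises

### A. Observed process and Langevin devices

We now turn to continuous time, the setting of [5]. Let $Z=(X,Y)$ be a centered stationary Gaussian process with vector components. We assume that its spectral density $S(\omega)$ is rational and positive definite for all real $\omega$, and that $\omega^2S(\omega)\to2D$ with $D$ positive definite.

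This covers any set of components of a stable Ornstein–Uhlenbeck process with nonsingular noise. Neither the Markov property nor $D_{XY}=0$ is assumed.

Put $\Gamma=D_{YX}D_{XX}^{-1}$ and

$$
x=D_{XX}^{-1/2}X,\qquad \eta=(D_{YY}-\Gamma D_{XY})^{-1/2}(Y-\Gamma X),\qquad z=(x,\eta).
$$

Spectral factorization [20] gives the innovation representation

$$
dx=b_t\,dt+\sqrt2\,dW_x,\qquad d\eta=c_t\,dt+\sqrt2\,dW_\eta. \tag{12}
$$

Here $(W_x,W_\eta)$ is a standard Brownian motion relative to the past of $z$. Each drift is a linear function of $z_t$ plus the output of a stable finite-dimensional filter of $z$.

The second equation defines the environment. The noise of $Y$ is correlated with that of the device through the term $\Gamma\,dX$, and only through it.

A *Langevin device* has a state $A\in\mathbb R^d$, with $d$ arbitrary, whose first coordinates are $x$. It obeys

$$
dA=V(A,\eta)\,dt+\Sigma\,d\xi,\qquad d\xi=F(A,\eta)\,dt+\sqrt2\,dW,\qquad \nabla_a\cdot V=0. \tag{13}
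$$

The matrix $\Sigma$ is constant and may be degenerate. The fields $V$ and $F$ may be nonlinear, and are $C^2$ with bounded first and second derivatives. The pair $(W,W_\eta)$ is a standard Brownian motion in a filtration to which $(A,\eta)$ is adapted.

The field $V$ is the reversible drift. It preserves volume at fixed $\eta$, as a Hamiltonian drift does. The heat rate is the usual Stratonovich average

$$
\dot Q=\frac{\langle F\circ d\xi\rangle}{dt}=\big\langle|F|^2+\nabla_a\cdot(\Sigma F)\big\rangle. \tag{14}
$$

For $A=x$, $V=0$ and $\Sigma=1$, this is the quantity $\sigma_X^B$ of [5].

The device *realizes* $Z$ if the closed loop has a stationary solution in which $(x,\eta)$ has the prescribed law, and $(A,\eta)$ has finite variance and finite differential entropy. The last condition excludes an infinite initial store of free energy.

### B. Minimal heat rate

**Theorem 6.** *Under the spectral assumptions above, the infimum over all Langevin devices realizing $Z$ is*

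$$
\inf\dot Q=\mathcal T_{Y\to X}-\mathcal T^\dagger_{Y\to X}, \tag{15}
$$

*where $\mathcal T$ and $\mathcal T^\dagger$ are the stationary multi-time-step TE rates. It is approached by time-independent linear devices of a fixed finite dimension, each of which reproduces $Z$ exactly.*

The proof is in Appendix B. The construction follows the idea of Sec. III. For a linear system, the response tree can be read off from the actual future by subtracting the known effect of the later inputs. Storing it therefore costs nothing beyond the backward TE.

For Gaussian variables, Granger causality is twice the TE [21]. The minimal heat rate is thus half the difference between the Granger causality rate and its time-reversed version.

### C. Application to a model of cell growth

In the model of *E. coli* metabolism analyzed in [5], an enzyme concentration and the growth rate are two components of a three-dimensional Ornstein–Uhlenbeck process. Its noise covariance is nonsingular, so Theorem 6 applies.

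Take $X$ to be the growth rate. The TE differences tabulated in [5] are $0.033$, $0.009$ and $-0.026$ at low, intermediate and high inducer concentration. They were computed there as indicators of directionality. By (15), they are also the minimal heat rates of a Langevin device producing these fluctuations, in units of $k_BT$ times the mean growth rate. The actual dissipation of the cell is of course much larger.

## VII. Summary

We have determined the least heat compatible with the observed behavior of a subsystem in two settings. For driven finite-state devices it is given by a convex program over response trees, and by a single-time-step formula for Markov chains. Device-independent fluctuation relations yield exactly the forward-minus-backward TE, which generically falls short of this value once the bipartite structure is lost. For the Gaussian diffusions of Sec. VI, the same TE difference is the minimal heat rate, even with memory and correlated noises.

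We have not determined the minimum for nonlinear diffusions, or for devices that are denied both external driving and reversible drifts.

## Appendix A: Proofs of results of Secs. III and V

*1. Proof of Theorem 2(a)*

For fixed $R$, the laws that devices can produce form a polytope, the image of the laws of trees without forecasts. Each finite program in Theorem 1 minimizes a continuous convex function on a simplex under the linear constraint $\mu\to P$. Its value is therefore convex and lower semicontinuous in $P$.

These values converge uniformly to $Q_{\min}$, which inherits both properties. It is thus the supremum of its affine minorants. An affine function of $P$ has the form $\langle f\rangle_P$, and it is a minorant exactly when $f$ is a second law. ∎

*2. Proof of Theorem 2(b)*

Put $G(z)=R(z)e^{f(z)}$. By (1),

$$
\langle e^{f-Q}\rangle=\sum_{a,y}G(z)\prod_{t=1}^{n+1}\widetilde K_t(a_{t-1}|a_t,y_t). \tag{A1}
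$$

We claim that $f$ is a fluctuation relation if and only if

$$
G(z)\le\prod_{t=1}^n\widetilde R_t(y_t|x_t,z_{>t}) \tag{A2}
$$

for some nonnegative kernels with $\sum_{y_t}\widetilde R_t\le1$.

If (A2) holds, bound $\widetilde K_1$ by 1 in (A1), and sum over $y_1,a_1,y_2,a_2,\dots$ in this order. Each sum removes one factor and is at most 1.

Conversely, let $f$ be a fluctuation relation. Define $G_0=G$ and

$$
G_t(z_{>t})=\max_{x_t}\sum_{y_t}G_{t-1}(z_t,z_{>t}).
$$

Choosing maximizers from $t=n$ downwards gives functions $x_t=\psi_t(y_{>t})$ along which $\sum_yG(z)=G_n$.

Consider the device with states $(x,w)\in\mathcal X\times\mathcal Y^{n-t}$ at time $t$, which displays $x$ and has uniform transition probabilities. Any positive stochastic kernels $\widetilde K_t$ are admissible for it. Let them approach the deterministic rule that starts from $a_n=\psi_n$ and sends $a_t=(x,w)$ to

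$$
a_{t-1}=\big(\psi_{t-1}(y_t,w),(y_t,w)\big),\qquad 2\le t\le n.
$$

Then (A1) tends to $G_n$, so $G_n\le1$. The kernels $\widetilde R_t=G_{t-1}/G_t$, with $0/0=0$, now satisfy (A2).

By (A2), Gibbs' inequality and (2),

$$
\langle f\rangle_P\le\sum_t\big\langle\ln\widetilde R_t-\ln R_t\big\rangle_P\le\Theta(P).
$$

Equality holds for $f=\sum_t\ln[P(y_t|x_t,z_{>t})/R_t(y_t|z_{<t})]$ on the support of $P$, and $f=-\infty$ elsewhere. ∎

*3. Proof of Theorem 5(b)*

We use a theorem of Condon and Lipton [22]. Let $\alpha(w)$ be the probability that a probabilistic finite automaton with rational entries accepts the word $w$. For each fixed rational $\epsilon\in(0,1/2)$, no algorithm distinguishes between the following two cases:

- (i) $\alpha(w)>1-\epsilon$ for some $w$;
- (ii) $\alpha(w)\le\epsilon$ for all $w$.

Undecidability for such automata was applied to channel capacities in [23].

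Given an automaton with alphabet $\mathcal S$, take independent inputs $Y_t=(C_t,B_t)$. The command $C_t$ is a new symbol $\#$ with probability $1/2$, and otherwise a uniform letter of $\mathcal S$. The string $B_t$ is uniform on $\{0,1\}^m$ and independent of $C_t$.

The transducer holds the state of the automaton and a string, initially zero. On a letter, it advances the automaton and displays a blank. On $\#$, it displays the stored string if the automaton accepts, and a blank otherwise. It then stores $B_t$ and restarts the automaton. Since the inputs are independent, every realization has $L=\sum_tI(A_t:Y_t)$.

In case (i), take $t\le n-|w|-1$ and condition on $C_t=\#$. The later inputs are independent of $(A_t,Y_t)$, so we may also condition on the next commands being $w\#$. The output that follows equals $B_t$ with probability $\alpha(w)$ and is otherwise blank. It depends on $B_t$ only through $A_t$. By data processing,

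$$
I(A_t:Y_t)\ge\tfrac12I(A_t:B_t|C_t=\#)\ge\tfrac12(1-\epsilon)\,m\ln2.
$$

The same lower bound holds for $\bar q$.

In case (ii), consider another device. At each $\#$, and initially, it keeps the new string only with probability $\epsilon$. It records the letters $w$ that follow. At the next $\#$ it displays the string, if it has it, with probability $\alpha(w)/\epsilon$. This device realizes $P_n$ with finitely many states, and

$$
I(A_t:Y_t)\le H(C_t)+I(A_t:B_t|C_t)\le\ln(2|\mathcal S|)+\tfrac12\epsilon m\ln2.
$$

For $m\ge2\epsilon^{-1}\log_2(2|\mathcal S|)$, this gives $\bar q\le\epsilon m\ln2$.

If $\epsilon$ is chosen with $(1-\epsilon)/(2\epsilon)>\kappa^2$, an estimate within a factor $\kappa$ would distinguish (i) from (ii). ∎

## Appendix B: Proof of Theorem 6

A star denotes the corresponding object for the time-reversed process. Thus $b_t^*$ and $c_t^*$ are linear functionals of the future of $z$. Let $\mathbb W$ be the law of $\sqrt2$ times a standard Brownian motion on $[0,T]$.

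We use the following consequence of Girsanov's theorem [24]. Let $d\zeta=\beta_t\,dt+\sqrt2\,dW$ and $\zeta_0=0$, with $\beta$ adapted and square integrable. Then the relative entropy of the law of $\zeta$ with respect to $\mathbb W$ is at most $\frac14\int_0^T\langle|\beta_t|^2\rangle dt$. Equality holds when $\beta_t$ is replaced by its conditional mean given $\zeta_{[0,t]}$.

*1. Expression of the TE difference*

For a process satisfying our spectral assumptions with $D=1$, the forward and backward drifts have equal mean squares. To see this, divide the relative entropy of its increments by $T$. Its past increments determine its past, because its time average vanishes. By martingale convergence, the limit is therefore one quarter of the mean square drift. This limit is invariant under time reversal, since $\mathbb W$ is.

The estimation formula of [5], Sec. IV C, reads

$$
\mathcal T_{Y\to X}=\tfrac14\langle|b-\hat b|^2\rangle=\tfrac14\langle|b|^2-|\hat b|^2\rangle,
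$$

where $\hat b$ is the drift of $x$ given its own past. The same formula with stars gives $\mathcal T^\dagger_{Y\to X}$. Applying the preceding observation to $x$ and then to $z$, we find

$$
\theta\equiv\mathcal T_{Y\to X}-\mathcal T^\dagger_{Y\to X}
=\tfrac14\langle|b|^2-|b^*|^2\rangle=\tfrac14\langle|c^*|^2-|c|^2\rangle. \tag{B1}
$$

*2. Lower bound*

Take any realizing device. Put $U_t=(A_t,\eta_t)$, $\zeta_t=(\xi_t-\xi_0,\eta_t-\eta_0)$ and $\tilde\zeta_s=\zeta_{T-s}-\zeta_T$.

The noise in (13) is additive and $V$ is divergence free. For each continuous path $\zeta$, the map $U_0\mapsto U_T$ is therefore a volume-preserving bijection. Consequently $(U_0,\zeta)\mapsto(U_T,\tilde\zeta)$ preserves the product of Lebesgue measure and $\mathbb W$.

Let $\mathcal D$ be the mean relative entropy, with respect to $\mathbb W$, of $\zeta$ given $U_0$. Define $\widetilde{\mathcal D}$ in the same way for $\tilde\zeta$ given $U_T$. The mean logarithm of the density with respect to the product measure equals both $\mathcal D-H(U_0)$ and $\widetilde{\mathcal D}-H(U_T)$. The two differential entropies are finite and equal, so

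$$
\widetilde{\mathcal D}=\mathcal D\le\frac T4\langle|F|^2+|c|^2\rangle. \tag{B2}
$$

Let $g_s$ be a nonanticipating functional of $(U_T,\tilde\zeta)$, continuous in $s$. The exponential of $\frac12\int g\cdot d\tilde\zeta-\frac14\int|g|^2ds$ has mean at most 1 under $\mathbb W$. The variational inequality for relative entropy gives

$$
\widetilde{\mathcal D}\ge\Big\langle\frac12\int_0^Tg\cdot d\tilde\zeta-\frac14\int_0^T|g|^2ds\Big\rangle. \tag{B3}
$$

Choose $g_{T-t}=(F(U_t),c_t^{*,T})$, where $c_t^{*,T}$ is $c_t^*$ with its memory integral cut at time $T$. This is admissible, because $U$ on $[t,T]$ is recovered by solving (13) backwards from $U_T$.

Riemann sums show that the first block of the stochastic integral equals $-\int F\cdot d\xi-[F,\xi]_T$, where the bracket is the quadratic covariation. Its mean is

$$
-T\big\langle|F|^2+2\nabla_a\cdot(\Sigma F)\big\rangle.
$$

The second block involves only the observed process, and its mean is $\int_0^T\langle c_t^{*,T}\cdot c_t^*\rangle dt$. The truncation error decays exponentially in $T-t$, so this equals $T\langle|c^*|^2\rangle+O(1)$. The same holds for $\int_0^T\langle|c_t^{*,T}|^2\rangle dt$.

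Combining (B2) and (B3), dividing by $T$ and letting $T\to\infty$, we obtain

$$
\tfrac14\langle|F|^2+|c|^2\rangle\ge-\tfrac34\langle|F|^2\rangle-\langle\nabla_a\cdot(\Sigma F)\rangle+\tfrac14\langle|c^*|^2\rangle.
$$

By (14) and (B1), this is $\dot Q\ge\theta$.

*3. Construction of the hidden variables*

The construction uses the forward and backward representations familiar from stochastic realization theory [20]. Write

$$
b_t=\mathsf Kz_t+\mathsf CM_t,\qquad \dot M=\Lambda M+\mathsf Gz,
$$

with $\Lambda$ stable and $(\mathsf C,\Lambda)$ observable. Choose coordinates in which the observability Gramian is the identity, so that $\Lambda+\Lambda^{\mathsf T}+\mathsf C^{\mathsf T}\mathsf C=0$. If $b$ has no memory, $M$ is absent. Define

$$
N_t=\sqrt2\int_t^\infty e^{\Lambda^{\mathsf T}(s-t)}\mathsf C^{\mathsf T}dW_x(s),\qquad u=M+N+\mathsf C^{\mathsf T}x.
$$

The vector $N_t$ has covariance $2\cdot\mathbf 1$ and is independent of $z_{\le t}$. In $du$ the noise terms cancel, leaving

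$$
\dot u=-\Lambda^{\mathsf T}u+\Lambda^{\mathsf T}\mathsf C^{\mathsf T}x+(\mathsf G+\mathsf C^{\mathsf T}\mathsf K)z. \tag{B4}
$$

Since $u$ is stationary and all eigenvalues of $-\Lambda^{\mathsf T}$ have positive real part, $u_t$ is a linear functional of the future of $z$.

Consider the filtration $\mathcal G_t=\sigma(z_{\le t},N_t)$. Gaussian conditioning gives, for $s\ge0$,

$$
\langle N_{t+s}|\mathcal G_t\rangle=e^{\Lambda s}N_t,\qquad
\sqrt2\,\langle W_x(t+s)-W_x(t)|\mathcal G_t\rangle=\int_0^s\mathsf Ce^{\Lambda r}N_t\,dr.
$$

Hence $\sqrt2\,dW\equiv\sqrt2\,dW_x-\mathsf CN\,dt$ defines a $\mathcal G$-martingale. The process $W_\eta$ remains a martingale, because its future increments are independent of $\mathcal G_t$. By Lévy's characterization, $(W,W_\eta)$ is a standard $\mathcal G$-Brownian motion, and

$$
dx=f\,dt+\sqrt2\,dW,\qquad f=b+\mathsf CN=\mathsf Kz+\mathsf C(u-\mathsf C^{\mathsf T}x). \tag{B5}
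$$

Independence of $b_t$ and $N_t$ gives

$$
\langle|f|^2\rangle=\langle|b|^2\rangle+2\operatorname{tr}\mathsf C^{\mathsf T}\mathsf C=\langle|b|^2\rangle-4\operatorname{tr}\Lambda. \tag{B6}
$$

Apply the same construction to the reversed process. It produces a functional $u^*$ of the past of $z$, with $\dot u^*=\Lambda^{*\mathsf T}u^*$ plus a linear function of $z$. It also produces a backward drift $f^*$ of $x$, linear in $(z,u^*)$ and obeying the starred version of (B6).

The variable $A=(x,u,u^*)$ is adapted to both the forward and the backward enlarged filtrations. Its forward drift depends only on the present value of $(A,\eta)$, so it can be generated causally.

The covariance of $(A,\eta)$ is nonsingular. Indeed, since $S(\omega)>0$, a linear relation among $z,u,u^*$ would make a rational transfer function vanish identically. The part coming from $z$ is constant. The parts coming from $u$ and $u^*$ are strictly proper, with poles in opposite half-planes. The three parts must therefore vanish separately. But $z$ is nondegenerate, and so are $u$ and $u^*$, which contain the independent summands $N$ and $N^*$. The entropy of $(A,\eta)$ is thus finite.

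*4. Heat of the constructed device*

Let $\varphi(A,\eta)$ be linear, with values in the space of $x$. Compute the limit of $h^{-1}\langle(\varphi_h-\varphi_0)\cdot(x_h-x_0)\rangle$ once from the quadratic covariation and once from the two drifts. This gives Nelson's relation [25],

$$
\langle\varphi\cdot(f+f^*)\rangle=-2\nabla_x\cdot\varphi. \tag{B7}
$$

Split the drift of $A$ into a bath force $F=(f+f^*)/2$ acting on $x$ and the remainder

$$
v=\big((f-f^*)/2,\ \dot u,\ \dot u^*\big).
$$

Taking $\varphi=F$ in (B7) gives $\langle|F|^2\rangle+\nabla_x\cdot F=0$. The bath of $x$ therefore receives no mean heat.

Let $\mathsf J=\partial v/\partial a$, which is a constant matrix. Taking $\varphi=(f-f^*)/2$ in (B7), and using (B4), (B6) and (B1), we find

$$
-\operatorname{tr}\mathsf J=\tfrac14\langle|f|^2-|f^*|^2\rangle+\operatorname{tr}\Lambda-\operatorname{tr}\Lambda^*=\theta.
$$

It remains to make $v$ part of a volume-preserving drift. Introduce momenta $p$ conjugate to $A$, with Hamiltonian $p\cdot v(A,\eta)$, and damp them with an independent bath:

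$$
dp=-\mathsf J^{\mathsf T}p\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW_p.
$$

The equation for $A$ is unchanged, and $V=(v,-\mathsf J^{\mathsf T}p)$ is divergence free. The new bath enters (13) with $\Sigma_p=\sqrt\gamma$ and $F_p=-\sqrt\gamma\,p$.

For large $\gamma$, the process $p$ has a stationary version independent of $(A,\eta)$, so $(A,p)$ is a Langevin device realizing $Z$. The covariance $\mathsf P$ of $p$ solves

$$
\mathsf J^{\mathsf T}\mathsf P+\mathsf P\mathsf J=2\gamma(\mathbf 1-\mathsf P),
$$

so $\mathsf P=\mathbf 1+O(\gamma^{-1})$. By (14),

$$
\dot Q=\gamma\operatorname{tr}(\mathsf P-\mathbf 1)=-\operatorname{tr}(\mathsf J\mathsf P)=\theta+O(\gamma^{-1}).
$$

Together with the lower bound, this proves (15). ∎
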